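# Score Functions Make Training Tractable Where Samples and Generators Do Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** Janzamin, Sedghi and Anandkumar proposed to pre-train the score functions of the input distribution and to learn discriminative models from their cross-moments with the labels. We prove that this gives a superpolynomial computational advantage, assuming the hardness of Learning with Errors (LWE). Given the score functions, or just a diffusion model of the input, one-hidden-layer ReLU networks with nondegenerate weights and any polynomial width can be learned from noisy labels in polynomial time. This holds for every smooth input distribution with bounded moments that satisfies an isoperimetric condition. Without the scores, the same problem is LWE-hard. It remains hard when the input is strongly log-concave and nearly Gaussian, and the learner holds a circuit that generates the data. On a second family of inputs, it is hard even for orthonormal weights and positive coefficients.

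## 1 Introduction

Much of machine learning first fits a generative model to unlabeled inputs and then uses that model for supervised tasks. Janzamin, Sedghi and Anandkumar (2014) gave a concrete mechanism for the second step. For an input density $p$, they defined the higher-order score functions

$$\mathcal S_j(x)=(-1)^j\,\nabla^{(j)}p(x)/p(x).$$

They showed that $\mathbb E[y\,\mathcal S_j(x)]=\mathbb E[\nabla^{(j)}G(x)]$, where $G(x)=\mathbb E[y\mid x]$. When $G$ is a one-hidden-layer network, the right side is a low-rank tensor whose components are the weight vectors.

This identity leaves three questions open. Do the cross-moments carry enough information for a general input distribution, or can the derivatives average out? Is knowledge of the input distribution needed, or could a better algorithm work from samples alone? If a generative model is needed, will any kind do? We answer these questions for one-hidden-layer networks.

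### 1.1 Summary of Results

We consider networks with nondegenerate weights and noisy labels, and vary what the learner knows about the input distribution.

| Available besides labeled samples | Complexity | Result |
|---|---|---|
| Higher-order score functions | Polynomial | Theorem 1 |
| A diffusion model (first-order scores only) | Polynomial | Theorem 1 |
| Polynomially many unlabeled samples | LWE-hard | Theorems 2, 3 |
| A circuit that generates the data | LWE-hard | Theorem 2 |

All four rows concern the same problem. The hard instances satisfy every hypothesis of the algorithm, and their label function is exactly a network.

**Can the derivatives average out?** They can. For a ReLU whose kink passes through the center of a symmetric distribution, the expected third derivative is zero. We show that multiplying the score features by a random polynomial of bounded degree removes this problem. Every unit whose kink carries density then appears in the cross-moment and can be told apart from every other unit.

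**Comparison with earlier guarantees.** Previous score-based guarantees assume that the relevant expected derivatives do not vanish. That assumption had been removed for Gaussian inputs, and Theorem 1 removes it for general inputs. Theorems 2 and 3 show that the other main assumption, access to the scores, cannot be removed. To our knowledge, this is the first proof that score functions give a superpolynomial advantage in training neural networks.

**Scope.** Our results imply that the scores of the hard distributions cannot be learned from their own samples in polynomial time. Pre-training therefore moves the difficulty into one stage that needs no labels; it does not make the difficulty disappear. The lower bounds use noisy labels, and we claim nothing about exact real-valued labels. The network that our algorithm outputs may be polynomially wider than the target.

### 1.2 Overview of the framework

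**Using the scores.** The higher derivatives of a ReLU unit are supported on its kink hyperplane. A polynomial vanishing to high order on that hyperplane erases the unit from the cross-moment. It does not erase the other units, because a smooth density cannot concentrate on the intersection of two hyperplanes. This is the separation that spectral decomposition needs.

**Hiding a network.** Under LWE, the high Fourier frequencies along a secret direction are invisible to efficient algorithms. A nondegenerate network also has low frequencies, and these reveal it under Gaussian inputs. We multiply the Gaussian density by a high-frequency ripple, chosen so that its product with the network cancels those low frequencies exactly. The density and the label-weighted density then both look uninformative. The score function contains the ripple, so Stein's identity still recovers the network.

### 1.3 Related Work

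**Score-based training.** The closest work is the NN-LIFT algorithm of Janzamin, Sedghi and Anandkumar (2015), which assumes known scores and nonvanishing expected derivatives of the activations. Gao et al. (2019) design loss functions from estimated scores.

**Gaussian inputs.** Awasthi, Tang and Vijayaraghavan (2021) learn nondegenerate ReLU networks with biases and any polynomial width. They rule out vanishing coefficients using the roots of Hermite polynomials. Positive bias-free networks were recently shown to be learnable in polynomial time without nondegeneracy (Zheng, 2026; Diakonikolas et al., 2026). Theorem 3 shows that positivity no longer suffices when the input is only indistinguishable from a Gaussian.

**Hardness.** Our reductions build on continuous LWE (Bruna et al., 2021; Gupte, Vafa and Vaikuntanathan, 2022). Song, Zadik and Bruna (2021) used it for periodic neurons, and Li, Zadik and Zampetakis (2024) for networks computing a triangle wave. Those networks have parallel weights and Gaussian inputs, so they are hard even with the score. Daniely, Srebro and Vardi (2023) prove hardness for nondegenerate networks with further nonlinear layers. Song (2024) shows that score estimation can be hard, and Kearns et al. (1994) separate generating a distribution from evaluating it. These results do not give a supervised problem that the score makes easy.

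**Borrowed tools.** We use simultaneous diagonalization (Leurgans, Ross and Abel, 1993), the denoising formula for higher-order scores (Meng et al., 2021), and the Girsanov analysis of diffusion sampling (Chen et al., 2023; Benton et al., 2024). The generator in Theorem 2 uses the rerandomization in Regev's (2009) cryptosystem. The chain of independent secrets in Theorem 3 is modeled on leveled homomorphic encryption (Gentry, 2009).

## 2 Problem Formulation

### 2.1 Learning settings and assumptions

We observe independent pairs $(x,y)\in\mathbb R^d\times\mathbb R$ with $x\sim p$ and

$$\mathbb E[y\mid x]=G(x)=a_0+\langle u,x\rangle+\sum_{i=1}^k a_i\,\sigma(\ell_i(x)),\qquad \ell_i(x)=\langle w_i,x\rangle-b_i,\quad \|w_i\|=1. \tag{1}$$

The activation $\sigma$ is the ReLU or the step function. The second choice covers mixtures of linear classifiers. The goal is to output $\hat G$ with $\|\hat G-G\|_{L^2(p)}\le\varepsilon$.

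Fix an even constant $m\ge2$, and let $B\ge2$. Write $H_i=\{\ell_i=0\}$ and $\mu_i=\int_{H_i}p$.

**(A1) Regularity.** The density $p$ is positive and $C^m$. The norms $\|\mathcal S_j\|_{L^4}$ for $1\le j\le m$, $\|x\|_{L^{16m}}$ and $\|y\|_{L^8}$ are at most $B$. So are $|a_0|$, $\|u\|$, $|a_i|$ and $|b_i|$.

**(A2) Nondegenerate weights.** The matrix $A$ with columns $v_i=w_i^{\otimes m/2}$ satisfies $\|Ac\|\ge\|c\|/B$ for all $c\in\mathbb R^k$.

**(A3) No kink lies in a gap of the data.** For every $i$,
$$\mu_i\ge B^{-1}\min\{\Pr(\ell_i>0),\Pr(\ell_i<0)\}.$$

We allow $B$ to be polynomial in $d$, and we assume no lower bound on $|a_i|$ or $\mu_i$.

After an inverse-polynomial Gaussian perturbation of the weights, (A2) holds with high probability whenever $k\le\frac12\binom{d+m/2-1}{m/2}$ (Bhaskara et al., 2019). A suitable constant $m$ therefore covers any polynomial width. Condition (A3) holds for all networks at once if $p$ satisfies a Cheeger inequality with constant $1/B$. In particular, it holds with polynomial $B$ for every log-concave $p$ satisfying (A1) (Bobkov, 1999).

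We consider three kinds of generative model.

- A **score model** of accuracy $\Delta$ evaluates functions $\hat{\mathcal S}_j$ with $\|\hat{\mathcal S}_j-\mathcal S_j\|_{L^2(p)}\le\Delta$ for $j\le m$.
- A **diffusion model** of accuracy $\Delta$ evaluates, for each $t\in[\Delta,1]$, a function within $\Delta$ of $\nabla\log p_t$ in $L^2(p_t)$. Here $p_t=p*\mathcal N(0,tI)$.
- A **generator** is a polynomial-size circuit, given to the learner in full, whose output on random bits is within negligible total variation distance of $(x,y)$.

### 2.2 A snapshot of the approach

The algorithm uses the generative model only to estimate the cross-moments

$$\mathbb E[y\,\psi(x)\,\mathcal S_j(x)],\qquad 0\le j\le m,\quad \psi\text{ a monomial of degree at most }2m. \tag{2}$$

For every polynomial $\varphi$ of degree at most $2m$, these determine the tensor

$$T(\varphi)=\sum_{j=0}^m(-1)^j\binom mj\,\mathbb E\big[y\,\mathrm{Sym}\big(\nabla^{(j)}\varphi(x)\otimes\mathcal S_{m-j}(x)\big)\big]. \tag{3}$$

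The choice $\varphi=1$ gives the cross-moment of Janzamin et al. (2014).

## 3 Score Functions Separate the Hidden Units: Informal Results

We show that $T(\varphi)=\sum_i a_i\Lambda_i(\varphi)\,w_i^{\otimes m}$, where $\Lambda_i$ is a linear functional supported on $H_i$. For ReLUs and $m=2$, it is simply $\Lambda_i(\varphi)=\int_{H_i}\varphi\,p$. Taking $\varphi=\ell_j^2$ gives $\Lambda_j(\varphi)=0$ and $\Lambda_i(\varphi)>0$ for $i\neq j$. So no two of these functionals are proportional, whatever the density.

**Theorem 1 (informal).** *Under (A1)–(A3), a score model or a diffusion model suffices to learn the network in polynomial time.*

**Theorems 2 and 3 (informal).** *Assuming LWE, no polynomial-time algorithm solves the same problem from samples, or from a generator.*

The formal statements are in Section 6.

## 4 Spectral Decomposition Algorithm

The contributions of the units can have all sizes down to zero, so $T(\varphi)$ need not have a spectral gap. The algorithm avoids inverting it. The parameters $Q,\zeta,R$ are set in Appendix A.1.

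**Algorithm 1.** The input is a set of estimates of (2) and a fresh labeled sample.

1. Draw polynomials $\varphi,\varphi'$ of degree at most $2m$ with independent standard Gaussian coefficients. Estimate $T(\varphi)$ and $T(\varphi')$ by (3), and reshape them into symmetric $d^{m/2}\times d^{m/2}$ matrices $\hat M,\hat M'$.
2. For each $t$ in a grid of spacing $\zeta^2/(4Q^2)$ in $[-Q,Q]$:
   - Let $P$ project onto the eigenvectors of $\hat M-t\hat M'$ with eigenvalues in $[-\zeta,\zeta]$.
   - If $\hat M'P\neq0$, reshape its top left singular vector into a $d\times d^{m/2-1}$ matrix. Add the top left singular vector $\hat w$ of that matrix to a list.
3. Form the features $1,x_1,\dots,x_d$ and $\sigma(\pm\langle\hat w,x\rangle-b)$, for $\hat w$ in the list and $b$ in a $\zeta$-grid of $[-B,B]$. Return the least-squares fit whose coefficients have $\ell_1$ norm at most $R$.

## 5 Unsupervised Estimation of Score Functions

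### 5.1 Higher-order scores from a diffusion model

Given an input $x$ and a small variance $v$, draw $x'\sim\mathcal N(x,vI)$. Run the reverse diffusion from $x'$ at time $v$ to a point $\tilde x$ at time $v/2$. Set

$$Z_j=(2/v)^{j/2}\,\mathcal H_j\big((x'-\tilde x)\sqrt{2/v}\big), \tag{4}$$

where $\mathcal H_j$ is the $j$-th score function of the standard Gaussian, the Hermite tensor. Appendix A.2 shows that $Z_j$ can replace $\mathcal S_j(x)$ in (2). The learned model is never differentiated.

### 5.2 The self-taught setting

In self-taught learning, the unlabeled data have the same conditional law given the latent variables, but a different latent distribution. In this setting our separation needs no oracle.

For the instance of Theorem 3, take the latent variables to be the projections $\langle w_i,x\rangle$. Let the unlabeled data have independent $\mathcal N(0,2)$ latents. Each block of coordinates in that construction then has covariance $I+ww^\top$, with $w\in\{\pm1/\sqrt n\}^n$. Principal component analysis and rounding recover $\pm w$ exactly, and these vectors determine $p$. Pre-training and training thus both take polynomial time, while training without the auxiliary data is LWE-hard.

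## 6 Formal Statement of the Results

### 6.1 Notation and preliminaries

The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\gamma$ is the standard Gaussian density. Exponents written $O(1)$ may depend on $m$. Running time in Theorem 1 counts arithmetic operations and model evaluations. In the reductions, real numbers are kept to polynomially many bits, and total variation refers to the rounded values.

**Assumption (LWE).** Let $q\in[n^5,2n^5]$ be prime, and let $s$ be uniform in $\{\pm1\}^n$. An LWE sample is $(\mathbf a,\langle\mathbf a,s\rangle+e \bmod q)$, where $\mathbf a$ is uniform in $\mathbb Z_q^n$ and $e\in\mathbb Z$ has probability proportional to $\exp(-e^2/2n^4)$. No polynomial-time algorithm distinguishes polynomially many such samples from uniform ones with non-negligible advantage.

This follows from standard LWE with polynomial modulus (Micciancio, 2018). It therefore follows from the quantum hardness of approximating worst-case lattice problems within polynomial factors (Regev, 2009).

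### 6.2 Learning with score functions

**Theorem 1.** *For every even $m\ge2$ there is a constant $C$ with the following property. Assume (1) and (A1)–(A3), let $\varepsilon\in(0,1)$, and put $N=(Bd/\varepsilon)^C$. Given $N$ labeled samples, and either a score model or a diffusion model of accuracy $1/N$, an algorithm running in time $N^{O(1)}$ outputs a network $\hat G$ of the form (1). With probability at least $0.9$,*
$$\|\hat G-G\|_{L^2(p)}\le\varepsilon.$$

### 6.3 Learning without score functions

In both constructions, $y\in\{\pm1\}$ has conditional mean $G(x)$ whenever $|G(x)|\le1$. On the remaining event, which has probability $2^{-\Omega(n)}$, we set $y=G(x)$. Thus (1) holds exactly.

Both families satisfy (A1)–(A3) for the ReLU, with $m=2$ and $d,B=n^{O(1)}$. Their scores $\mathcal S_1,\mathcal S_2$ are computable by polynomial-size circuits. In particular, Theorem 1 applies to them.

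**Theorem 2 (nearly Gaussian inputs).** *Assume LWE. For every constant $C>0$ there is such a family in which all $|a_i|$, $i\ge1$, are equal, and $\log(p/\gamma)$, its gradient and its Hessian have norm at most $d^{-C}$ everywhere. No polynomial-time algorithm achieves $\|\hat G-G\|_{L^2(p)}\le0.1$ with probability $2/3$ on every instance of this family. This holds even if the algorithm receives a generator and may output any efficiently computable $\hat G$.*

The condition number in Theorem 2 is polynomially large. The next result shows that hardness does not depend on this.

**Theorem 3 (orthonormal weights).** *Assume LWE. There is such a family, with a distribution over its instances, in which*
$$G(x)=a_0+\sum_i a_i|\langle w_i,x\rangle|,\qquad a_i>0,\qquad w_1,\dots,w_k\text{ orthonormal},$$
*and $\Pr[y=\operatorname{sign}G(x)]\ge0.98$. Polynomially many labeled samples are computationally indistinguishable from standard Gaussian inputs with independent uniform signs. Hence no polynomial-time learner attains accuracy $\frac12+d^{-O(1)}$ with non-negligible probability.*

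The coefficients $a_i$ in Theorem 3 range over exponentially many scales, which Theorem 1 permits.

## Appendix A. Proof of Theorems

### A.1 Theorem 1: from cross-moments to the network

In A.1 and A.2, "poly" means $(Bd)^{O(1)}$. Note that $k\le d^{m/2}$ by (A2). Let $\nu=m-2$ for the ReLU and $\nu=m-1$ for the step function.

**Lemma 4.** *For $\deg\varphi\le2m$,*
$$T(\varphi)=\sum_i a_i\Lambda_i(\varphi)\,w_i^{\otimes m},\qquad \Lambda_i(\varphi)=(-1)^\nu\int_{H_i}\partial_{w_i}^{\nu}(\varphi p).$$
*Moreover $|\Lambda_i(\varphi)|\le\mathrm{poly}\cdot\|\varphi\|$, where $\|\varphi\|$ is the norm of the coefficient vector.*

*Proof.* Put $g=\varphi p$. Since $m$ is even, Leibniz's rule gives $T(\varphi)=\int G\,\nabla^{(m)}g$. By (A1) and Cauchy–Schwarz,
$$\int(1+\|x\|)\,\|\nabla^{(j)}g\|\le\mathrm{poly}\cdot\|\varphi\|\qquad(j\le m).$$
So on almost every line in a given direction, we may integrate by parts with no terms at infinity.

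The affine part of $G$ contributes zero because $m\ge2$. The function $\sigma(\ell_i)$ is constant in directions orthogonal to $w_i$, so
$$\int\sigma(\ell_i)\nabla^{(m)}g=w_i^{\otimes m}\int\sigma(\ell_i)\,\partial_{w_i}^m g.$$
The last integral is at most $\mathrm{poly}\cdot\|\varphi\|$ in absolute value. Evaluate it along lines parallel to $w_i$, using $\int_0^\infty t f^{(m)}(t)\,dt=f^{(m-2)}(0)$ and $\int_0^\infty f^{(m)}(t)\,dt=-f^{(m-1)}(0)$. ∎

The exact matrices in Step 1 are therefore
$$M=A\,\mathrm{diag}(\alpha)A^\top,\qquad M'=A\,\mathrm{diag}(\beta)A^\top,$$
where $\alpha_i=a_i\Lambda_i(\varphi)$ and $\beta_i=a_i\Lambda_i(\varphi')$. Fix $\eta\in(0,1)$. Call unit $i$ *heavy* if $|a_i|\mu_i\ge\eta$, and put $t_i=\alpha_i/\beta_i$.

**Lemma 5.** *There is $Q=(Bd/\eta)^{O(1)}$, with $Q\ge\max(B,k)$, such that the following holds with probability at least $0.98$. We have $\|\varphi\|,\|\varphi'\|,\|M'\|_{\rm op}\le Q$, and every heavy $i$ satisfies*
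$$|\beta_i|\ge1/Q,\qquad |t_i|\le Q,\qquad |\alpha_j-t_i\beta_j|\ge|\beta_j|/Q\quad\text{for all }j\ne i. \tag{5}$$

*Proof.* Let $i$ be heavy, so that $\mu_i\ge\eta/B$. Let $j\ne i$, and let $\theta$ be the angle between $w_i$ and $w_j$. By (A2),
$$B^{-2}\le1-|\cos\theta|^{m/2}\le m\sin^2\theta.$$

Choose orthonormal coordinates in which $w_i$ is the first axis and $w_j$ lies in the span of the first two. Every $f\in C^2\cap W^{2,1}(\mathbb R^2)$ satisfies $\sup|f|\le\int|\partial_1\partial_2f|$. Apply this to almost every two-dimensional slice of $p$. For $r>0$ it gives
$$\int_{H_i\cap\{|\ell_j|\le r\}}p\;\le\;\frac{2r}{|\sin\theta|}\int|\partial_1\partial_2p|\;\le\;2rB^2\sqrt m .$$
Taking $r=\mu_i/(4B^2\sqrt m)$, and using that $m$ is even, we obtain $\int_{H_i}\ell_j^m\,p\ge r^m\mu_i/2$.

Now let $\varphi_{ij}=\ell_i^\nu\ell_j^m$, which has degree below $2m$ and norm at most poly. It vanishes to order $m>\nu$ on $H_j$, so $\Lambda_j(\varphi_{ij})=0$. On $H_i$, all $\nu$ derivatives must fall on $\ell_i^\nu$, so
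$$|a_i\Lambda_i(\varphi_{ij})|=|a_i|\,\nu!\int_{H_i}\ell_j^m\,p\ \ge\ \eta r^m/2 .$$

Let $c_i$ be the vector representing $a_i\Lambda_i$ in the monomial basis. We have shown that $c_i$ is at distance at least $\delta_0=(\eta/Bd)^{O(1)}$ from $\mathbb Rc_j$. Testing on $\ell_i^\nu$ also gives $\|c_i\|\ge\delta_0$, which covers the case $k=1$. By Lemma 4, every $\|c_j\|$ is at most poly.

If $c_j=0$, the last inequality in (5) is trivial. Otherwise condition on $\varphi'$. The variable $\alpha_j/\beta_j-\alpha_i/\beta_i$ is then Gaussian, with standard deviation
$$\|c_j/\beta_j-c_i/\beta_i\|\ge\delta_0/|\beta_i|.$$
So it lies in $[-\delta,\delta]$ with probability at most $\delta\,\mathbb E|\beta_i|/\delta_0$. Also $\Pr(|\beta_i|\le\delta)\le\delta/\delta_0$. Take $\delta=\delta_0/\mathrm{poly}$ and a union bound over pairs. The remaining upper bounds follow from Markov's inequality. ∎

**Lemma 6.** *Assume the conclusions of Lemma 5. Let $\zeta\le Q^{-5}/12$, and suppose that $\hat M,\hat M'$ have operator norm errors at most $\zeta^2/(4Q^2)$. Then for every heavy $i$, the list contains a vector within $O(Q^5\zeta)$ of $\pm w_i$.*

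*Proof.* Take the grid point $t$ nearest to $t_i$. Then
$$\|(\hat M-t\hat M')-(M-t_iM')\|_{\rm op}\le\zeta^2/Q .$$

Let $z$ be a unit vector in the range of $P$. Then $\|(M-t_iM')z\|\le2\zeta$. By (A2), the vector $\big((\alpha_j-t_i\beta_j)\langle v_j,z\rangle\big)_j$ has norm at most $2Q\zeta$. By (5), the vector $(\beta_j\langle v_j,z\rangle)_{j\ne i}$ has norm at most $2Q^2\zeta$. Since $\|A\|_{\rm op}\le\sqrt k\le Q$, it follows that
$$\hat M'P=\beta_i\,v_i(Pv_i)^\top+E,\qquad\|E\|_{\rm op}\le3Q^3\zeta .$$

Next we bound the rank-one term from below. By (A2), there is $z_i$ with $A^\top z_i=e_i$ and $\|z_i\|\le Q$. It lies in the kernel of $M-t_iM'$. Hence $\|(\hat M-t\hat M')z_i\|\le\zeta^2$, and so $\|z_i-Pz_i\|\le\zeta$. This gives $\langle Pv_i,z_i\rangle\ge1/2$, and therefore $\|Pv_i\|\ge1/(2Q)$.

The rank-one term thus has norm at least $1/(2Q^2)$. So the top left singular vector of $\hat M'P$ is within $O(Q^5\zeta)$ of $\pm v_i$. The reshaping of $v_i$ is a rank-one matrix of norm one with left singular vector $w_i$, which proves the claim. ∎

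We also need a stability estimate. The density of $\ell_i(x)$ is at most $\int\|\nabla p\|\le B$. So for any random variable $\ell'$ with $\|\ell'-\ell_i(x)\|_{L^4}\le\delta\le1$,

$$\|\sigma(\ell')-\sigma(\ell_i(x))\|_{L^4}\le(3B)^{1/4}\delta^{1/8}. \tag{6}$$

For the ReLU this is immediate. For the step function, the two values can differ only if $|\ell_i(x)|\le\sqrt\delta$ or $|\ell'-\ell_i(x)|\ge\sqrt\delta$.

**Proposition 7.** *Given estimates of (2) with error $(\varepsilon/Bd)^{O(1)}$, and $(Bd/\varepsilon)^{O(1)}$ fresh samples, Algorithm 1 achieves error $\varepsilon$ with probability at least $0.95$.*

*Proof.* Replace each unit that is not heavy by the affine function it equals on the likelier side of $H_i$. By (A3) and Hölder's inequality, this changes $G$ in $L^2$ by at most
$$|a_i|(1+2B)(B\mu_i)^{1/4}\le3B^2\eta^{1/4}.$$
Choose $\eta$ so that these changes total at most $\varepsilon/4$. This fixes $Q$.

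Replace each heavy unit by its nearest feature. By Lemma 6 and (6), a choice $\zeta=(\varepsilon/Bd)^{O(1)}$ makes these changes total at most $\varepsilon/4$. So some combination of the features, with $\ell_1$ norm at most $R=\mathrm{poly}$, is within $\varepsilon/2$ of $G$. The accuracy that Lemma 6 requires of (2) is inverse polynomial.

There are polynomially many features, each with $L^4$ norm at most poly. By Chebyshev's inequality and a union bound, polynomially many samples estimate all feature–feature and feature–label moments within $\varepsilon^2/(24R^2)$, with probability $0.98$. The quantity $\mathbb E[f^2-2yf]=\|f-G\|_{L^2}^2-\|G\|_{L^2}^2$ is then estimated within $\varepsilon^2/8$, uniformly over the $\ell_1$ ball. Solving the convex program to accuracy $\varepsilon^2/4$ gives $\|\hat G-G\|_{L^2}^2\le\varepsilon^2$. ∎

### A.2 Theorem 1: estimating the cross-moments

**From a score model.** By Hölder's inequality and (A1), $y\psi\mathcal S_j$ has second moment at most poly. Also $\mathbb E\|y\psi(\hat{\mathcal S}_j-\mathcal S_j)\|\le\mathrm{poly}\cdot\Delta$. By Chebyshev's and Markov's inequalities, empirical averages reach any required inverse-polynomial accuracy with probability $0.98$.

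**From a diffusion model.** Suppose first that the reverse diffusion is exact. Then $x'-\tilde x$ is $\mathcal N(0,\frac v2I)$ and independent of $\tilde x$. Differentiating both $p_v=p_{v/2}*\mathcal N(0,\frac v2I)$ and $p_v=p*\mathcal N(0,vI)$ gives
$$\mathbb E[Z_j\mid x']=(-1)^j\,\nabla^{(j)}p_v(x')/p_v(x')=\mathbb E[\mathcal S_j(x)\mid x'].$$

Let $x''$ be a copy of $x$ that is conditionally independent given $x'$, and put $F=G\psi$. The pair $(x,x'')$ is exchangeable, so
$$\mathbb E[y\,\psi(x)Z_j]=\mathbb E[F(x)\mathcal S_j(x'')]=\mathbb E[F(x'')\mathcal S_j(x)].$$
We have $\|x-x''\|_{L^8}=O(\sqrt{vd})$. By (6) and Hölder's inequality, the bias is therefore at most
$$B\,\|F(x'')-F(x)\|_{L^2}\le\mathrm{poly}\cdot v^{1/16}.$$
The variance is at most $\mathrm{poly}\cdot v^{-m}$. Choose an inverse-polynomial $v$ to control the bias, and then a polynomial sample size $N_0$ to control the variance.

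Now run the reverse diffusion with the learned scores and Euler steps of length $\vartheta$. Let $X_t$ be the exact process and $U_t=\nabla\log p_t(X_t)$. As $t$ decreases, $U_t$ is a martingale with $\mathbb E\|U_t\|^2\le B^2$. Hence, for $t<t'$,
$$\mathbb E\|U_t-U_{t'}\|^2=\mathbb E\|U_t\|^2-\mathbb E\|U_{t'}\|^2,$$
and the discretization errors telescope.

By Girsanov's theorem, the relative entropy of the exact path law with respect to the simulated one is at most half the integrated mean squared drift error. This is at most $\Delta^2+\vartheta B^2$. Choose inverse-polynomial $\Delta\le v/2$ and $\vartheta$ with $N_0(\Delta^2+\vartheta B^2)\le10^{-4}$. By Pinsker's inequality, the success probability changes by at most $0.01$.

Together with Proposition 7, this proves Theorem 1. ∎

### A.3 Auxiliary lemma: sampling high frequencies

Put $L=4n$ and $\omega_j=\pi j/L$. For a $2L$-periodic function $f(z)=\sum_j\hat f(j)e^{\mathrm i\omega_jz}$, let $\|f\|_W=\sum_j|\hat f(j)|$. This norm is submultiplicative and dominates the supremum norm.

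Call a real periodic function $\Psi$ *admissible* if:

- $\hat\Psi(j)=0$ for $|j|\le8n^2$;
- $\|\Psi\|_W\le1/2$;
- its coefficients are efficiently computable and bounded by $n^{O(1)}/j^2$.

Such a function has Gaussian mean $2^{-\Omega(n)}$. Write $w=s/\sqrt n$ for the normalized secret. Below, "close" means within $2^{-\Omega(n)}$.

**Lemma 8.** *There is a polynomial-time procedure that takes an admissible $\Psi$ and a source of samples, and outputs $x\in\mathbb R^n$. With LWE samples, the law of $x$ is close to $\gamma(x)(1+\Psi(\langle w,x\rangle))$. With uniform samples, it is close to $\gamma$.*

*Proof.* We first treat one frequency $\omega$ with $|\omega|\ge2\pi n$, following Gupte et al. (2022). Put $t=\omega/(2\pi\sqrt n)$, so that $|t|\ge\sqrt n$. Given a sample $(\mathbf a,b)$, set
$$\theta=\mathbf a/q+\mathcal N(0,nq^{-2}I)\bmod1,\qquad\chi=e^{2\pi\mathrm ib/q}.$$
Draw $x$ from $\gamma$ conditioned on $tx\equiv\theta\pmod1$. This takes $n$ one-dimensional discrete Gaussian draws. By Poisson summation, both $\theta$ and $t\,\mathcal N(0,I)\bmod 1$ are close to uniform. So the law of $x$ is close to $\gamma$.

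For a uniform sample, $\chi$ has mean zero and is independent of $x$. For an LWE sample, the density of $\theta_i$ weighted by $e^{2\pi\mathrm i\mathbf a_is_i/q}$ equals
$$\sum_{l\equiv s_i\ (\mathrm{mod}\ q)}e^{-2\pi^2l^2n/q^2}e^{2\pi\mathrm il\theta_i}=e^{-2\pi^2n/q^2}e^{2\pi\mathrm is_i\theta_i}+2^{-\Omega(n)}.$$
Also $2\pi\langle s,\theta\rangle\equiv\omega\langle w,x\rangle\pmod{2\pi}$. Hence $\mathbb E[\chi\mid x]$ is close to $\rho\,e^{\mathrm i\omega\langle w,x\rangle}$, where
$$\rho=e^{-2\pi^2n^2/q^2}\;\mathbb E\,e^{2\pi\mathrm ie/q}=1-o(1)$$
is a known real number.

Next choose a probability vector $(\pi_j)_{|j|>8n^2}$ with $\pi_j\ge\frac32|\hat\Psi(j)|$. An efficiently samplable one exists: use the actual coefficients up to a polynomial cutoff and the bound $n^{O(1)}/j^2$ beyond it. Draw $j\sim\pi$, produce $(x,\chi)$ at frequency $\omega_j$, and accept with probability
$$\frac12\Big(1+\frac{\mathrm{Re}(\hat\Psi(j)\chi)}{\rho\,\pi_j}\Big)\in[0,1].$$

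Averaging over $j$, the accepted mass is close to $\frac12\gamma(x)(1+\Psi(\langle w,x\rangle))$ in the LWE case. It is close to $\frac12\gamma(x)$ in the uniform case. Repeat up to $n$ times. Indices $|j|>2^n$ occur with probability $2^{-\Omega(n)}$ and may be discarded. ∎

The proof uses the error distribution only through its independence from $\mathbf a$ and the value of $\rho$.

Both constructions use the following notation. Put $J=16n^2+1$ and $c(z)=\cos\omega_Jz$. Let $\mathrm{cl}_a$ be a fixed $C^2$ piecewise-polynomial clipping function, scaled to equal the identity on $[-a,a]$ and to be bounded by $2a$. Let
$$V(z)=\sum_{j\ge1\text{ odd}}\frac{\cos\omega_jz}{j^2},\qquad\text{so that}\qquad V(z)=\frac{\pi^2}8\Big(1-\frac{2|z|}L\Big)\quad\text{for }|z|\le L .$$

### A.4 Proof of Theorem 2

**The network.** The input is $(x,\xi)\in\mathbb R^n\times\mathbb R^J$. Let $l$ range over the $J$ integers with $|l|\le8n^2$. Let $\tau=n^{-C'}$ for a large constant $C'$, and write $z=\langle w,x\rangle$. Define
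$$G(x,\xi)=\frac{\pi^2J}{32}\sum_l(-1)^l\Big(1-\frac2L\Big|z-\frac{lL}J-\tau\xi_l\Big|\Big).$$
Since $|t|=2\,\mathrm{ReLU}(t)-t$, this has the form (1) with equal $|a_l|$. Its weights are $(w,-\tau e_l)/\sqrt{1+\tau^2}$. Their least singular value is at least $\tau/2$, which gives (A2).

When $|z|\le n$ and $\|\xi\|_\infty\le n$, the network equals the periodic function
$$F_\xi(z)=\frac J4\sum_l(-1)^l\,V\Big(z-\frac{lL}J-\tau\,\mathrm{cl}_n(\xi_l)\Big).$$

For odd $j$, the sum $\sum_l(-1)^le^{-\mathrm i\pi jl/J}$ is $J$ if $j\equiv J\pmod{2J}$, and zero otherwise. So at $\tau=0$ the function $F_\xi$ is the triangle wave $F^0(z)=V(Jz)/4$, which has $\|F^0\|_W=\pi^2/32$. The difference $E_\xi=F_\xi-F^0$ satisfies
$$|\hat E_\xi(j)|\le J^2\min(1,|j|\tau)/j^2,\qquad\text{and hence}\qquad\|E_\xi\|_W\le6J^2\sqrt\tau .$$

**The density.** Let $\Pi$ keep the Fourier modes $|j|\le8n^2$. It is a contraction for $\|\cdot\|_W$. We look for $\lambda_\xi$ in the range of $\Pi$ such that

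$$\Pi\big[(1+\lambda_\xi c)F_\xi\big]=0. \tag{7}$$

We have $\Pi F^0=0$. The product $cF^0$ has constant term $1/8$, and all its modes lie in $2J\mathbb Z$. Hence $\Pi[\lambda_\xi cF^0]=\lambda_\xi/8$, and (7) becomes
$$\lambda_\xi+8\,\Pi[\lambda_\xi\,c\,E_\xi]=-8\,\Pi E_\xi .$$
This is a $J\times J$ linear system. Its operator differs from the identity by at most $8\|E_\xi\|_W\le1/2$. So it has a unique solution, which is real and satisfies $\|\lambda_\xi\|_W\le16\|E_\xi\|_W$. Define
$$p(x,\xi)\ \propto\ \gamma(x)\gamma(\xi)\,\big(1+\lambda_\xi(z)c(z)\big).$$
All modes of $\lambda_\xi c$ exceed $8n^2$ in absolute value, so the normalizing constant is close to $1$.

Only the coefficients $\hat E_\xi(j)$ with $|j|<2J$ enter the linear system. Their first two derivatives in $\xi$ are at most $n^{O(1)}\tau$. Differentiating the system shows that $\lambda_\xi c$ and its first two derivatives in $(x,\xi)$ are at most $n^{O(1)}\sqrt\tau$, with an exponent independent of $C'$.

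Taking $C'$ large gives the stated bounds on $\log(p/\gamma)$. These imply (A1) and strong log-concavity, and hence (A3). The scores are computable from $s$ by solving the linear system and its derivatives. Finally,
$$\mathbb E\,G^2\ge1/32-o(1),$$
since the first harmonic of $F^0$ has amplitude $1/4$.

**Simulation.** The joint law of $(x,\xi,y)$ is close to
$$\tfrac12\,\gamma(\xi)\gamma(x)\,\big(1+\Psi_{\xi,y}(z)\big),\qquad\Psi_{\xi,y}=\lambda_\xi c+y\,(1+\lambda_\xi c)F_\xi .$$
By (7), $\Psi_{\xi,y}$ has no low modes. Its norm is at most $\pi^2/32+o(1)<1/2$. Its coefficients are explicit, decay as required, and do not depend on $s$. So it is admissible.

Draw $\xi\sim\gamma$ and a uniform sign $y$, and then draw $x$ by Lemma 8. LWE samples produce the instance. Uniform samples produce a Gaussian input with an independent label.

**The generator.** Fix $n^2$ LWE samples $(\mathbf A,\mathbf b=\mathbf As+\mathbf e)$. With overwhelming probability, $\|\mathbf e\|^2\le n^7$. To make a new sample, draw $r\in\mathbb Z^{n^2}$ with probability proportional to $e^{-\|r\|^2/2n}$, and output $(\mathbf A^\top r,\langle\mathbf b,r\rangle)\bmod q$.

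The vector $r\bmod q$ has at least $n^2$ bits of min-entropy. Conditioning on $\langle\mathbf e,r\rangle\bmod q$ costs only $\log_2q$ bits of average min-entropy. By the leftover hash lemma, for all but a $2^{-\Omega(n)}$ fraction of matrices $\mathbf A$, the vector $\mathbf A^\top r$ is close to being uniform and independent of $\langle\mathbf e,r\rangle\bmod q$. By Poisson summation,
$$\mathbb E\,e^{2\pi\mathrm i\langle\mathbf e,r\rangle/q}=e^{-2\pi^2n\|\mathbf e\|^2/q^2}+2^{-\Omega(n)}=1-o(1).$$
Lemma 8 therefore applies to these new samples. The simulation above becomes a generator $\mathcal G(\mathbf A,\mathbf b,\|\mathbf e\|^2)$, whose description does not contain $s$.

**The reduction.** Suppose that a learner as in the theorem exists. Given a challenge $(\mathbf A,\mathbf b)$, do the following for each integer $0\le I\le n^7$. Run the learner on $\mathcal G(\mathbf A,\mathbf b,I)$, within its time bound, and clip its output $\hat G$ to $[-1,1]$. Estimate $\mathbb E[y\hat G]$ from $n$ fresh outputs of that generator. Accept if some estimate exceeds $0.005$.

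If the challenge is LWE, then $I=\|\mathbf e\|^2$ gives a valid instance. With probability $2/3-o(1)$ we then have
$$\mathbb E[y\hat G]\ge\|G\|_{L^2}\big(\|G\|_{L^2}-0.1\big)-o(1)>0.01,$$
and we accept.

If $\mathbf b$ is uniform, the leftover hash lemma makes the new samples close to uniform. For every $I$, the label is then close to independent of the input. By Hoeffding's inequality, we accept with negligible probability. This contradicts LWE. ∎

### A.5 Proof of Theorem 3

A single unit has large low frequencies, which a ripple on that unit cannot cancel. We instead use $n$ levels of units. A common ripple across one level cancels the random fluctuations of the previous level.

**Splitting one unit.** Let $D$ be the $2L$-periodic extension of $|z|$, and let $D_{\rm hi}$ be its part with modes $|j|>n^5$. Then $\|D_{\rm hi}\|_W=O(n^{-4})$. Write
$$D-D_{\rm hi}=c_0+\kappa\,c+r,$$
where $r$ is orthogonal to $1$ and $c$ in $L^2(\gamma)$.

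Integration by parts gives $\mathbb E_\gamma[|z|\cos\omega z]=-2\gamma(0)\omega^{-2}+O(\omega^{-3})$. Hence $\kappa<0$ and $|\kappa|=\Theta(n^{-2})$. The function $r$ is an even trigonometric polynomial with $|r|=O(n)$ and polynomially bounded derivatives.

Put $f=c+D_{\rm hi}/\kappa$. Then $\|f\|_W=1+o(1)$, and
$$(|z|-c_0)/\kappa=f(z)+r(z)/\kappa\qquad\text{for }|z|\le L. \tag{8}$$

**The instance.** Let $K=n^9$. The input consists of blocks $x_{ji}\in\mathbb R^n$, for levels $j\le n$ and indices $i\le K$. Each level has an independent secret $s_j$. Put $z_{ji}=\langle s_j,x_{ji}\rangle/\sqrt n$. These linear forms are orthonormal.

Draw a latent uniform sign $h$, and set $\lambda_1=h/8$. Given the earlier levels, draw the blocks of level $j$ independently, with density proportional to $\gamma(x_{ji})(1+\lambda_jc(z_{ji}))$. Then set
$$\bar f_j=\frac1K\sum_if(z_{ji}),\qquad R_j=\mathrm{cl}_{1/64}\Big(\frac1{K\kappa}\sum_ir(z_{ji})\Big),\qquad\lambda_{j+1}=-4R_j .$$
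Thus $|\lambda_j|\le1/8$ always. The network is
$$G=-31\sum_{j=1}^n\frac{2^{-j}}K\sum_{i=1}^K\frac{|z_{ji}|-c_0}\kappa .$$
Its coefficients on $|z_{ji}|$ are positive because $\kappa<0$.

**The hypotheses.** Condition (A2) is immediate. Each $z_{ji}$ has density at least $\gamma(0)/2$ at zero, which gives (A3).

Given $h$, the log-density is $-\|x\|^2/2$ plus a function whose first two derivatives are bounded by $n^{O(1)}$. Its first two score functions are thus bounded by $n^{O(1)}(1+\|x\|)^2$. The scores of the mixture over $h$ are pointwise convex combinations of these, and they are explicit given the secrets. Every block has density at most $2\gamma$, so (A1) follows.

**The signal.** Since $r$ is orthogonal to $1$ and $c$, it has mean zero under every density proportional to $\gamma(1+\lambda c)$. The mean of $f$ under that density is close to $\lambda/2$. Also $|r/\kappa|=O(n^3)$.

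By Hoeffding's inequality, with probability $1-2^{-\Omega(n)}$ the following hold for all $j$: the clipping is inactive, $|R_j|\le1/n$, $|\bar f_j-\lambda_j/2|\le1/n$, and all $|z_{ji}|\le L$. On this event, (8) gives

$$G=-31\sum_j2^{-j}(\bar f_j+R_j)=-\tfrac{31}{32}\,h+O(1/n). \tag{9}$$

So $\operatorname{sign}G$ predicts $y$ with probability $63/64-o(1)>0.98$.

**Hybrids.** For $0\le l\le n$, define a distribution $\mathcal D_l$ as follows. Levels up to $l$ are drawn as above, and later levels are independent standard Gaussians. The label is a sign with conditional mean
$$Y_l=-31\Big(\sum_{j<l}2^{-j}(\bar f_j+R_j)+2^{-l}\bar f_l\Big)\quad(l\ge1),\qquad Y_0=-\tfrac{31}{32}h .$$
Here and below, conditional means are clipped to $[-1,1]$. As in (9), Hoeffding's inequality shows that this changes each law by only $2^{-\Omega(n)}$.

The true distribution is close to $\mathcal D_n$, since $Y_n$ omits only the term $-31\cdot2^{-n}R_n$. In $\mathcal D_0$, the input is Gaussian and the label is an independent uniform sign. It remains to show that $\mathcal D_l$ and $\mathcal D_{l-1}$ are indistinguishable.

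The reduction chooses $s_1,\dots,s_{l-1}$ itself and uses its challenge for $s_l$. For each example it draws $h$ and the earlier levels, so it knows $\lambda=\lambda_l$. For a sign $\beta$, write
$$(1+\lambda c)(1+\beta f/4)=A_\beta\,(1+\Psi_\beta),\qquad A_\beta=1+\beta\lambda/8 .$$
The only low mode of $(1+\lambda c)f$ is its constant term $\lambda/2$. So $\Psi_\beta$ has no low modes, and
$$\|\Psi_\beta\|_W\le\tfrac{64}{63}\big(\tfrac18+\tfrac14\cdot\tfrac{17}{16}+o(1)\big)<\tfrac12 .$$
Its coefficients are explicit and decay as required, so it is admissible.

Independently for each $i\le K$, the reduction draws $\beta_i$ with probabilities $A_\beta/2$, and then draws $x_{li}$ by Lemma 8 applied to $\Psi_{\beta_i}$. It fills the later levels with Gaussians. It draws the label with mean
$$-31\Big(\sum_{j<l}2^{-j}(\bar f_j+R_j)+\frac{2^{-l}}K\sum_i4\beta_i\Big).$$
Up to negligible errors, there are two cases.

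- **LWE challenge.** Each pair $(x_{li},\beta_i)$ has density $\frac12\gamma(1+\lambda c)(1+\beta f/4)$. So level $l$ has the correct law, and $\mathbb E[4\beta_i\mid x_{li},\lambda]=f(z_{li})$. Averaging over the unrevealed signs, the label has mean $Y_l$. We obtain $\mathcal D_l$.
- **Uniform challenge.** Level $l$ is Gaussian and independent of the signs, and $\mathbb E[4\beta_i\mid\lambda]=\lambda/2$. For $l>1$, the last term in the parentheses averages to $2^{-l}\lambda_l/2=-2^{-(l-1)}R_{l-1}$. This cancels the term containing $R_{l-1}$. For $l=1$, the label has mean $Y_0$. In both cases we obtain $\mathcal D_{l-1}$.

Choosing $l$ at random turns a distinguisher between $\mathcal D_n$ and $\mathcal D_0$ into an LWE distinguisher, losing a factor $n$ in advantage. A learner with non-negligible advantage would give such a distinguisher, by testing its predictor on fresh examples. ∎
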